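\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\safe}{\blacktriangle}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\by}{\mathsf{by}}
\newcommand{\key}{\mathit{key}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\vv}{\mathsf{v}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}

\begin{document}
\title{Anonymous Public Conversations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what agents can achieve by a \emph{conversation}, a finite sequence of unsigned public announcements in which later messages may refer to the senders of earlier ones. With at least three agents, conversations simulate, up to bisimulation, exactly the finite S5 action models whose preconditions are Boolean combinations of knowledge formulas. Private messages are a special case. Moreover, the simulation keeps every sender anonymous, in the sense that no other agent can rule out anyone but herself. The result extends to a family of colluding groups if and only if no two of the groups cover all agents. We then add to epistemic logic a quantifier over conversations, with arbitrary sets of states as messages. For three or more agents this logic is decidable and exactly as expressive as epistemic logic with distributed knowledge of the group of all agents, and we axiomatise it in the language with that operator. It is undecidable for two agents, and also if conversations are limited to one announcement.
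\end{abstract}

\section{Introduction}

A notice board seems a poor place to tell someone a secret, since everybody reads it. But if a note is unsigned, then its author knows something that the other readers do not, namely who wrote it. In this paper we show that, for three or more agents, this small asymmetry is enough to reproduce private communication of any finite pattern, without anyone ever finding out who wrote any note but her own.

Our setting is that of {\AA}gotnes, Galimullin, Satoh and Tojo \cite{apa}. They introduce the \emph{pseudo-anonymous announcement} $\phi\dagger$, made by some agent who knows $\phi$, and show that it has less update expressivity than action models. To guarantee anonymity they introduce a \emph{safety} modality, and prove that safe announcements amount to ordinary public announcements. They raise, but leave open, three further matters: atoms for talking about senders, anonymity against agents who pool their knowledge, and quantification over anonymous announcements. Behind these lies one question: \emph{which changes of knowledge can agents bring about while remaining anonymous?}

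We answer it for finite sequences of pseudo-anonymous announcements, which we call \emph{conversations}. Messages may mention who sent earlier messages. Call an action model \emph{local} if its preconditions are Boolean combinations of formulas $K_i\phi$. Our main results are the following.
\begin{itemize}
\item With at least three agents, conversations have exactly the update expressivity of finite local S5 action models, and requiring anonymity costs nothing (Theorem~\ref{thm:main}). The same holds against a family of coalitions precisely when no two of them cover all agents. In contrast, sequences of safe announcements never go beyond restricting the model (Proposition~\ref{prop:safe}).
\item Let $\Diamond\psi$ say that $\psi$ holds after some conversation whose messages are sets of states. With at least three agents, $\Diamond$ has exactly the expressive power of distributed knowledge among all agents. The logic is decidable and, with that operator in the language, has a complete axiomatisation (Theorems~\ref{thm:logic} and~\ref{thm:ax}). On finite models one can also decide whether a goal involving common knowledge and safety is reachable (Theorem~\ref{thm:goals}).
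\item The logic is undecidable for two agents, and for single announcements. So is the logic with safety and a quantifier over single safe announcements, for four or more agents (Theorem~\ref{thm:undec}).
\end{itemize}
As in \cite{apa}, agents are truthful, and anonymity concerns what they consider possible rather than probable.

That anonymity can produce secrecy is known in cryptography. Alpern and Schneider \cite{alpern} obtain shared keys from anonymous messages. Ishai, Kushilevitz, Ostrovsky and Sahai \cite{ikos} obtain secure multiparty computation (see \cite{bgw}) with an honest majority, and show that the majority is needed. Beimel, Haitner, Nissim and Stemmer \cite{bhns} achieve this in two rounds with statistical security. These constructions use private random bits, and their key exchange relies on each partner recognising the other's messages. Ours uses only the order of posting, has no error, and hides every sender from the partners too, although it gives no probabilistic guarantee. We borrow masked sums from Chaum \cite{chaum}, the condition on coalitions from Hirt and Maurer \cite{hm}, and the multiplication of shared values from Maurer \cite{maurer}. Bisimulation was used to compare a protocol with its specification by Al-Bataineh and van der Meyden \cite{abm}. Our notion of anonymity is a version of total anonymity \cite{ho}.

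On the logical side, quantifying over announcements of epistemic formulas leads to undecidability, whether they come from outside \cite{fvd} or from the agents \cite{avdf}. Quantifiers over refinements or action models can instead be eliminated \cite{rml,hales,hfd}, but they range over changes that the agents may have no means of producing. We show that a quantifier over what the agents themselves say in public behaves like a refinement quantifier.

Section~\ref{sec:background} fixes notation and Section~\ref{sec:conv} introduces conversations and their limits. The simulation is constructed in Section~\ref{sec:update}, and the quantifier is studied in Section~\ref{sec:quant}. Section~\ref{sec:discussion} lists what remains open.

\section{Background}\label{sec:background}

Let $N$ be a finite set of $n\geq 2$ agents and $P$ a countable set of atoms. A \emph{frame} is a set of states, possibly empty, with an equivalence relation $\sim_i$ for each $i\in N$. A \emph{model} is a frame with a valuation. We write $s\in M$ for ``$s$ is a state of $M$'', $M|Y$ for the restriction to a set $Y$, and $\sim_G$ for $\bigcap_{i\in G}\sim_i$. The relation $\sim_\emptyset$ is universal. Agent $i$ \emph{knows} $Y$ at $s$ if the $\sim_i$-class of $s$ is contained in $Y$. We identify formulas with their extensions when convenient.

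The language $\lang_K$ has atoms, Boolean connectives and operators $K_i$. The language $\lang_D$ adds the distributed knowledge operator $D$, interpreted by $\sim_N$. The duals are $\hat K_i$ and $\hat D$.

An \emph{action model} $\A$ \cite{bm} is a finite frame of \emph{events} $e$ with preconditions $\pre(e)\in\lang_K$. The model $M\otimes\A$ has states $(s,e)$ with $M,s\models\pre(e)$, componentwise relations, and the valuation inherited from $M$. We call $\A$ \emph{local} if every precondition is a Boolean combination of formulas $K_i\phi$.

\begin{definition}[\cite{apa}]
The \emph{pseudo-anonymous announcement} of $Y$ turns $M$ into the model $M^{Y\dagger}$ whose states are the pairs $(s,a)$ such that $a$ knows $Y$ at $s$. The valuation is inherited, and $(s,a)\sim_i(t,b)$ iff $s\sim_i t$ and $(a=i\Leftrightarrow b=i)$.

A set $Z$ is \emph{safe} if at each of its states at least three agents know $Z$. The union of the safe subsets of $Y$ is safe and is denoted $\safe Y$. A \emph{safe announcement} is a pseudo-anonymous announcement of a set $\safe Y$.
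\end{definition}

\begin{definition}
A \emph{coalition family} is a set $\G$ of non-empty proper subsets of $N$ that contains all singletons. It is $Q^2$ if $G\cup H\neq N$ for all $G,H\in\G$. A \emph{$\G$-morphism} is a surjection $f$ between frames such that
\begin{description}
\item[\textit{Forth}] $u\sim_i v$ implies $f(u)\sim_i f(v)$, for all $i\in N$;
\item[\textit{Back}] if $G\in\G$ and $f(u)\sim_G t$, then $t=f(v)$ for some $v\sim_G u$.
\end{description}
Between models, $f$ must also preserve the truth values of the atoms in $P$.
\end{definition}

The family of singletons is $Q^2$ iff $n\geq3$. In a $Q^2$ family every coalition leaves out at least two agents. A $\G$-morphism is a bisimulation, so it preserves all formulas built with knowledge, common knowledge and $\safe$. It also preserves distributed knowledge of the groups in $\G$.

\section{Anonymous Conversations}\label{sec:conv}

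\begin{definition}
A \emph{conversation} $\sigma$ in $M$ is a finite sequence of pseudo-anonymous announcements, each of a set of states of the model produced by its predecessors. The final model is $M^\sigma$. Its states are pairs $(s,\alpha)$, where $s\in M$ and $\alpha$ lists the senders. The \emph{sender atom} $\by_k^a$, which is not in $P$, holds at $(s,\alpha)$ iff $\alpha_k=a$. A \emph{formula conversation} is a sequence of $\lang_K$-formulas in which sender atoms for earlier announcements may occur.
\end{definition}

Write $\alpha\sim_i\beta$ if $i$ occupies the same places in both sequences. Then $(s,\alpha)\sim_i(t,\beta)$ iff $s\sim_i t$ and $\alpha\sim_i\beta$. A formula conversation gives a conversation in every model.

\begin{definition}
A conversation $\sigma$ is \emph{$\G$-anonymous} in $M$ if for all $(s,\alpha)\in M^\sigma$, all $k$, all $G\in\G$ with $\alpha_k\notin G$ and all $b\notin G$, there is $(t,\beta)\sim_G(s,\alpha)$ in $M^\sigma$ with $\beta_k=b$.
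\end{definition}

Since this holds at all states, it is common knowledge that a coalition that did not send a message suspects every outsider of having sent it.

Something like sender atoms is needed for private communication. Take two states that differ on $p$, which $a$ can tell apart and $b$ and $c$ cannot. Announcing a formula without sender atoms either gives a bisimilar model or makes the value of $p$ common knowledge. So $a$ can never inform $b$ without informing $c$.

\subsection{Relationship to Safety}

Safety ensures that nobody else learns who the sender is \cite[Lemma 2]{apa}. It is also argued informally in \cite{apa} that safety is necessary for this. That argument takes the alternative senders to know the message at the actual state, whereas it suffices that the observer considers this possible. Let $n\geq3$, take all valuations of atoms $p_i$ ($i\in N$), let each $i$ see only $p_i$, and let $\phi=\bigvee_i p_i$.
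\begin{itemize}
\item Agent $i$ knows $\phi$ iff $p_i$ holds. After $\phi\dagger$, every non-sender considers every other agent a possible sender.
\item Yet $\safe\phi$ is false everywhere. Otherwise some $a$ would know $\safe\phi$ at a $p_a$-state. Then $\safe\phi$ would hold at the state where only $p_a$ is true, and there only $a$ knows $\phi$.
\end{itemize}
Neither repetition nor talk about senders adds power to safe announcements. The following extends \cite[Lemma 3]{apa}.

\begin{proposition}\label{prop:safe}
If $\sigma$ consists of safe announcements, then $(s,\alpha)\mapsto s$ is a bisimulation from $M^\sigma$ onto a restriction of $M$.
\end{proposition}
\begin{proof}
We show by induction that after $m$ announcements the states are the $(s,\alpha)$ with $s\in S_m$ and $\alpha_k\in B_k(s)$ for all $k\leq m$, where each $B_k(s)$ has at least three members and the truth of $i\in B_k(s)$ is constant on the $\sim_i$-classes of $S_m$. This implies Back for the projection onto $M|S_m$: keep the places of $i$, and fill the others with agents different from $i$.

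Let $Z$ be safe in such a model. Two states over the same $s$ that differ in a single sender are distinguished by only two agents, so $Z$ contains both or neither. Hence $Z$ is the preimage of some $S_{m+1}\subseteq S_m$. Let $B_{m+1}(s)$ be the set of agents who know $S_{m+1}$ at $s$ in $M|S_m$. By Forth and Back these are the agents who know $Z$ at $(s,\alpha)$, which completes the step.
\end{proof}

\subsection{Relationship to Action Models}

There are two limits on what conversations can do.

\begin{proposition}\label{prop:local}
For every formula conversation $\sigma$ there is a local action model $\A$ such that $M^\sigma=M\otimes\A$ for all $M$.
\end{proposition}
\begin{proof}
The events are the sender sequences. We define preconditions by induction on length, giving the empty sequence $\top$. For a formula $\phi$ and a sequence $\alpha$, define $\phi_\alpha\in\lang_K$ by replacing sender atoms with their truth values, commuting with the connectives, and setting
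\[(K_i\phi)_\alpha=K_i\bigwedge_{\beta\sim_i\alpha}(\pre(\beta)\to\phi_\beta).\]
Then $\phi$ holds at a state $(s,\alpha)$ iff $M,s\models\phi_\alpha$. If the next message is $\phi$, put $\pre(\alpha a)=\pre(\alpha)\wedge(K_a\phi)_\alpha$.
\end{proof}

The second limit comes from a cut-and-paste argument, familiar from private computation \cite{ck}.

\begin{proposition}\label{prop:q2}
If $\G$ is not $Q^2$, there are a model $M$ and a local action model $\A$ such that no conversation $\sigma$ admits a $\G$-morphism $M^\sigma\to M\otimes\A$.
\end{proposition}
\begin{proof}
Let $G\cup H=N$ with $G,H\in\G$, and choose $a\notin H$ and $b\notin G$. Let $M$ have the four valuations $00,01,10,11$ of $p,p'$ as states. Agent $a$ sees only $p$, agent $b$ sees only $p'$, and the others see nothing. Let $\A$ publicly announce $\neg(K_ap\wedge K_bp')$, which deletes $11$.

A $\G$-morphism would give states $(01,\beta)\sim_G(00,\alpha)\sim_H(10,\gamma)$ of $M^\sigma$. So $\beta$ arises from $\alpha$ by reassigning messages among the agents outside $G$, and $\gamma$ by reassigning messages among those outside $H$. These two sets of agents are disjoint. Let $\delta$ result from making both sets of changes.

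An agent outside $G$ cannot distinguish $(11,\delta)$ from $(01,\beta)$. An agent outside $H$ cannot distinguish it from $(10,\gamma)$, and any other agent cannot distinguish it from $(00,\alpha)$. The same holds for prefixes. Whether an agent can send a message depends only on her equivalence class, so by induction on prefixes $(11,\delta)\in M^\sigma$. This state has no possible image.
\end{proof}

\section{Update Expressivity}\label{sec:update}

We now show that there are no other limits. Until Theorem~\ref{thm:main}, fix a $Q^2$ family $\G$ and a prime $q\geq n$, let $\FF=\mathbb{Z}/q\mathbb{Z}$, and let ``morphism'' mean $\G$-morphism. We first work with rounds in which everybody posts once, and translate them into announcements at the end.

\subsection{Rounds and protocols}

A \emph{variable} on a finite frame $F$ is a function $F\to\FF$. It is \emph{$i$-local} if it is constant on $\sim_i$-classes. It is \emph{local} if it is $i$-local for some $i$, and \emph{additive} if it is a sum of local variables. An \emph{order} is a bijection $\pi:N\to\{1,\dots,n\}$.

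In a \emph{round}, each agent $i$ posts the value of an $i$-local variable $z_i$, unsigned and in an arbitrary order. If the board then reads $c\in\FF^n$, the new frame is
\[F^{z,c}=\{(s,\pi): z_i(s)=c_{\pi(i)}\text{ for all }i\},\]
where $(s,\pi)\sim_i(t,\rho)$ iff $s\sim_i t$ and $\pi(i)=\rho(i)$. The sender of the $m$-th post is $\pi^{-1}(m)$. A \emph{protocol} on $F$ is a finite tree: it either stops, or chooses $z$ and continues with a protocol on each non-empty $F^{z,c}$. The frames at its leaves are its \emph{results}. A protocol never gets stuck, since every state and every choice of orders leads to a state of some result.

All frames that we build from $F$ have states $(s,\dots)$ with $s\in F$, and their projections to $F$ satisfy Forth. We call them frames \emph{over} $F$, and require morphisms between them to preserve $s$. Variables on $F$ are also regarded as variables on such frames, where they remain $i$-local if they were.

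\begin{definition}
A morphism $f$ defined on a result is \emph{anonymous} if for every state $u$, every post, every $G\in\G$ not containing the sender of that post at $u$, and every $b\notin G$, there is $v\sim_G u$ with $f(v)=f(u)$ at which $b$ is the sender.

For a set $\mathcal H$ of frames over $F$, write $F\Rightarrow\mathcal H$ if there is a protocol on $F$ each of whose results has an anonymous morphism onto a member of $\mathcal H$. We omit the braces around singletons.
\end{definition}

The requirement $f(v)=f(u)$ ensures that later communication about the image cannot expose a sender. An anonymous morphism followed by a morphism is anonymous, so members of $\mathcal H$ may be replaced by their images under morphisms.

\begin{lemma}[Composition]\label{lem:comp}
If $F\Rightarrow\mathcal H$, and $H\Rightarrow\mathcal H_H$ for every $H\in\mathcal H$, then $F\Rightarrow\bigcup_H\mathcal H_H$.
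\end{lemma}
\begin{proof}
Let $f:E\to H$ be the anonymous morphism on a result of the first protocol. Continue on $E$ with the protocol for $H$, composing its variables with $f$. Each result then has the form $R'=\{(u,\alpha):(f(u),\alpha)\in R\}$, where $R$ is a result on $H$. Let $g$ be the anonymous morphism on $R$, and put $f'(u,\alpha)=(f(u),\alpha)$.

Clearly $f'$ is onto and satisfies Forth. If $(f(u),\alpha)\sim_G(h,\beta)$ in $R$, Back for $f$ gives $v\sim_G u$ with $f(v)=h$, and $(v,\beta)$ witnesses Back for $f'$. So $g\circ f'$ is a morphism. To change the sender of an old post, replace $u$ by the state given by anonymity of $f$ and keep $\alpha$. To change the sender of a new post, apply anonymity of $g$ in $R$ and lift the state obtained using Back for $f'$.
\end{proof}

\subsection{Coins and sums}

Let everybody post $0$ for $q$ rounds. The only result is the product of $F$ with the set of \emph{deals}, that is, sequences $\alpha=(\pi_1,\dots,\pi_q)$ of orders. Define
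\[\key_i(\alpha)=\sum_{\ell=1}^q\pi_\ell(i)\in\FF.\]
This variable is $i$-local, and $\sum_i\key_i(\alpha)=q(1+\dots+n)=0$. The next lemma says that nothing else can be inferred about the keys of others, even when one whole order is given.

\begin{lemma}[Mixing]\label{lem:mix}
Let $G\subseteq N$, let $\alpha$ be a deal, and let $1\leq\ell\leq q$. Suppose that $\kappa\in\FF^N$ has sum $0$ and that $\kappa_i=\key_i(\alpha)$ for $i\in G$. Then some deal $\beta\sim_G\alpha$ has the same $\ell$-th order as $\alpha$ and has keys $\kappa$.
\end{lemma}
\begin{proof}
If $G=N$ take $\beta=\alpha$. Otherwise fix $d\notin G$, and treat the agents $c\notin G\cup\{d\}$ one at a time. Exchanging $c$ and $d$ in one order changes no keys but theirs. It adds a non-zero element to the key of $c$, because $q\geq n$. We may do this independently in any of the $q-1$ orders other than the $\ell$-th.

The subset sums of $q-1$ non-zero elements exhaust $\FF$. Indeed, as $q$ is prime, $W\cup(W+\epsilon)$ is larger than $W$ whenever $\emptyset\neq W\neq\FF$ and $\epsilon\neq0$. So we can give $c$ the key $\kappa_c$. At the end $d$ has the key $\kappa_d$, since both sums are $0$.
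\end{proof}

Let $F[i]$ be $F\times\FF$, where the new coordinate, a \emph{coin}, is seen by $i$ alone. For a variable $y$, let $F/y$ be the set of restrictions of $F$ to the sets $\{y=d\}$, $d\in\FF$.

\begin{lemma}\label{lem:basic}
(a) $F\Rightarrow F[i]$. (b) If $y$ is additive, then $F\Rightarrow F/y$.
\end{lemma}
\begin{proof}
(a) Make a deal and map $(s,\alpha)$ to $(s,\key_i(\alpha))$. Forth is clear, and Mixing with $G=\emptyset$ gives surjectivity. For Back, let $(t,r)\sim_G(s,\key_i(\alpha))$. If $i\in G$, take $(t,\alpha)$. Otherwise there is a second agent outside $G$, so some $\kappa$ as in Mixing has $\kappa_i=r$. Take $(t,\beta)$ for the resulting $\beta$. For anonymity, exchange the sender and $b$ in the relevant order, and then use Mixing to restore the original keys without changing that order.

(b) Write $y=\sum_i z_i$ with $z_i$ $i$-local. Make a deal, and then let each $i$ post $z_i+\key_i$. A result has the form
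\[E=\{(s,\alpha,\pi):z_i(s)+\key_i(\alpha)=c_{\pi(i)}\text{ for all }i\}.\]
With $d=\sum_m c_m$, the projection maps $E$ into $F|\{y=d\}$ and satisfies Forth.

Fix $(s,\alpha,\pi)\in E$ and $G\in\G\cup\{\emptyset\}$. Take any $t\sim_G s$ with $y(t)=d$, any order $\rho$ agreeing with $\pi$ on $G$, any deal $\alpha'\sim_G\alpha$, and any $\ell$. The vector $\kappa_i=c_{\rho(i)}-z_i(t)$ has sum $0$ and agrees with the keys of $\alpha'$ on $G$. By Mixing there is $(t,\beta,\rho)\in E$ that is $\sim_G$-related to $(s,\alpha,\pi)$ and in which $\beta$ has the $\ell$-th order of $\alpha'$. The choice of $t$ gives Back and, for $G=\emptyset$, surjectivity. For $t=s$, the choices of $\rho$, $\alpha'$ and $\ell$ give anonymity.
\end{proof}

\subsection{Arbitrary functions}

Let $F^{j:y}$ be $F$ with $\sim_j$ refined so that $j$ also sees the value of $y$. We speak of \emph{revealing} $y$ when passing to $F/y$, and of \emph{telling} it to $j$ when passing to $F^{j:y}$. From now on Composition is used without mention.

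\begin{lemma}\label{lem:fun}
If $y$ is any function of local variables, then $F\Rightarrow F/y$ and $F\Rightarrow F^{j:y}$ for every $j$.
\end{lemma}
\begin{proof}
Suppose first that $y$ is additive. Revealing is Lemma~\ref{lem:basic}(b). To tell $y$ to $j$, give her a coin $r$ and reveal $y+r$. Each frame $\{(s,r):y(s)+r=d\}$ is isomorphic over $F$ to $F^{j:y}$.

Still for additive $y$, let $F\langle y\rangle$ consist of the tuples $(s,(y_G)_{G\in\G})$ with $y_G\in\FF$ and $\sum_G y_G=y(s)$, where the \emph{share} $y_G$ is seen by exactly the agents outside $G$. The projection $F\langle y\rangle\to F$ is a morphism: for Back with coalition $G$, change only $y_G$.

We also have $F\Rightarrow F\langle y\rangle$. For each $G\in\G$, give a coin $r_G$ to an agent outside $G$ and tell it to the other agents outside $G$. Then reveal the additive variable $y-\sum_G r_G$. If its value is $d$, adding $d$ to one fixed coin is an isomorphism onto $F\langle y\rangle$.

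Every function $\FF^m\to\FF$ is a polynomial. We prove by induction on polynomials $y$ in local variables, for all $F$, that there is $F'$ such that $F\Rightarrow F'$, the projection $F'\to F$ is a morphism, and $y$ is additive on $F'$. For constants and local variables take $F'=F$. Given $y_1$ and $y_2$, apply the hypothesis to $y_1$ and then, on the new frame, to $y_2$. Both are now additive, and so is their sum. For their product, pass further to $F'\langle y_1\rangle\langle y_2\rangle$, where
\[y_1y_2=\sum_{G,H\in\G}(y_1)_G\,(y_2)_H.\]
Each term is local to an agent outside $G\cup H$, and such an agent exists by $Q^2$.

Finally, reveal or tell $y$ on $F'$. Since $y$ depends only on the state of $F$, the projections $F'|\{y=d\}\to F|\{y=d\}$ and $(F')^{j:y}\to F^{j:y}$ are morphisms.
\end{proof}

Now let $\A$ be a local action model with at most $q$ events. Its preconditions are Boolean combinations of formulas $\theta_1,\dots,\theta_p$, where $\theta_j$ begins with $K_{i_j}$. Let $X$ be the frame $\{0,1\}^p$ in which agent $i$ sees the coordinates $x_j$ with $i_j=i$. Call $e$ \emph{enabled} at $x$ if $\pre(e)$ is true when each $\theta_j$ has the value $x_j$. Let $X\otimes\A$ be the frame of these pairs $(x,e)$, with componentwise relations, and let $X^-$ be the restriction of $X$ to the states with no enabled event.

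\begin{lemma}\label{lem:action}
$X\Rightarrow\{X\otimes\A,\,X^-\}$.
\end{lemma}
\begin{proof}
\emph{Step 1.} For each $j$, give $i_j$ a coin $r$ and reveal $x_j+r$. Since $i_j$ already sees $x_j$, every frame so obtained is isomorphic to $X$. Thus this step witnesses $X\Rightarrow X$. It is needed only later. The coins are keys of deals, so \emph{in each result of Step 1, $x$ is determined by the sequence of senders}.

\emph{Step 2.} Reveal whether some event is enabled. If none is, stop.

\emph{Step 3.} For each remaining $x$, fix a map $\eta_x$ from $\FF$ onto the events enabled at $x$. Give each agent $i$ a coin $r_i$, and put $e(x,r)=\eta_x(\sum_i r_i)$. Number the $\sim_i$-classes of $\A$ by elements of $\FF$, and tell each $i$ the number of the class of $e(x,r)$. The map $(x,r)\mapsto(x,e(x,r))$ from the resulting frame to $X\otimes\A$ is onto and satisfies Forth. For Back, let $(x',e')\sim_G(x,e(x,r))$. Change the coin of one agent outside $G$ to obtain $r'$ with $e(x',r')=e'$. Then $(x',r')\sim_G(x,r)$.
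\end{proof}

\subsection{From rounds to announcements}

Two differences between posts and announcements remain. An announcement can be made by anyone who knows it to be true, and its formula is evaluated in the current model rather than the initial one. We deal with both in the next proof.

\begin{theorem}[Simulation]\label{thm:main}
A coalition family $\G$ is $Q^2$ if and only if the following holds. For every local action model $\A$ there is a formula conversation $\sigma$ such that, for every model $M$,
\begin{enumerate}
\item there is a $\G$-morphism $M^\sigma\to M\otimes\A$ of the form $(s,\alpha)\mapsto(s,e)$, and
\item $\sigma$ is $\G$-anonymous in $M$.
\end{enumerate}
In particular, for $n\geq3$, formula conversations and local action models produce the same updates up to bisimulation.
\end{theorem}
\begin{proof}
Necessity of $Q^2$ is Proposition~\ref{prop:q2}, and the last sentence follows using Proposition~\ref{prop:local}. So let $\G$ be $Q^2$, which implies $n\geq3$, and take $q$ at least $n$ and the number of events. If $X\otimes\A$ is empty, announce $\bot$. Otherwise, as every $x$ survives in some result, the protocol of Lemma~\ref{lem:action} has a result $E$ with an anonymous morphism $f:E\to X\otimes\A$.

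\emph{Single posts.} List the $m$ posts on the branch leading to $E$. Let $E_0=X$ and $E_{k+1}=\{(u,a):u\in U_a^k\}$, with relations as for announcements. Here $U_a^k\subseteq E_k$ is the set of states at which $a$ has not yet posted in the round of post $k+1$ and her variable has the value of that post. It is a union of $\sim_a$-classes. Identifying orders with lists of senders, we have $E_m=E$.

For $s\in M$ let $x(s)\in X$ list the truth values of the $\theta_j$. Note that $s\sim_i t$ implies $x(s)\sim_i x(t)$. Let $M_k$ be the model with states $(s,\alpha)$ such that $(x(s),\alpha)\in E_k$.

Write $f(x,\alpha)=(x,e(x,\alpha))$. Then $(s,\alpha)\mapsto(s,e(x(s),\alpha))$ is an anonymous morphism $M_m\to M\otimes\A$. Surjectivity and Forth are immediate. If $(t,e')$ is $\sim_G$-related to the image of $(s,\alpha)$, Back for $f$ gives $(x(t),\beta)\sim_G(x(s),\alpha)$ with image $(x(t),e')$, and $(t,\beta)$ is the required state. Anonymity transfers in the same way, with $t=s$.

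\emph{Defining the sets $U_a^k$.} We claim that there is a formula $\upsilon_a^k$, independent of $M$, that holds at $(s,\alpha)$ in $M_k$ iff $(x(s),\alpha)\in U_a^k$. Once Step 1 is over, a state of $E_k$ is determined by its senders, so a Boolean combination of sender atoms will do.

During Step 1, the projection $E_k\to X$ satisfies Back. To see this, extend a given state of $E_k$ to a state of some result of Step 1, on a branch that shares our first $k$ posts. Apply Back in that result, and truncate the witness to $k$ posts. As above, it follows that $M_k\to M$ satisfies Back. So the $\theta_j$ still have their initial truth values, and a Boolean combination of the $\theta_j$ and sender atoms will do.

\emph{The conversation.} We replace each post by three announcements. Suppose that the current model is $M_k$ with each sender written three times, and renumber the sender atoms in $\upsilon_a^k$ accordingly. Announce $\top$, then $\top$, and then
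\[\phi=\bigvee_{a\in N}\bigl(\by^a_{3k+1}\wedge\by^a_{3k+2}\wedge\upsilon_a^k\bigr).\]
The first two announcements give states $(u,a,b)$ for all $a,b\in N$, and preserve the truth values of the $\upsilon_a^k$. So $\phi$ holds exactly at the states $(u,a,a)$ with $u\models\upsilon_a^k$. At such a state $a$ knows $\phi$. An agent $i\neq a$ does not, since she considers $(u,a,b)$ possible for some $b\notin\{a,i\}$. Hence the new model is $M_{k+1}$ with each sender written three times.

The final model is thus a copy of $M_m$. This gives (1). It also gives (2), as the three announcements replacing a post have the sender of that post.
\end{proof}

Some remarks on the theorem, for $n\geq3$:
\begin{itemize}
\item Agent $a$ can tell $b$ whether she knows $p$, while the others learn only that she has done so.
\item The agents can make $K_ap\leftrightarrow K_bp'$ public exactly as an outside announcer would, even if none of them knows it.
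\item If each atom is observed by some agent, so that $p\leftrightarrow K_ip$ holds throughout the model for a suitable $i$, then every action model is equivalent on that model to a local one.
\item A fixed sequence of announcements can be completed only by suitable senders. But $\sigma$ comes from one branch of a protocol that never gets stuck, and every branch that passes Step 2 serves equally well.
\end{itemize}

Sender atoms can be traded for private randomness, which keeps us within the original language of \cite{apa}. To \emph{equip $M$ with dice} is to take its product with finitely many $n$-sided dice, each seen by one agent and described by fresh atoms.

\begin{corollary}
Let $\G$ be $Q^2$. If $M$ is first equipped with dice, whose number depends only on $\A$ and $\G$, then $M\otimes\A$ can be obtained as in Theorem~\ref{thm:main} by a conversation without sender atoms.
\end{corollary}
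\begin{proof}
Give each agent $i$ a die $\delta_{i,\ell}$ for each round $\ell$ on the branch. Replace the $h$-th post of round $\ell$ by the announcement of $\bigvee_i(\delta_{i,\ell}=h\wedge z_i=c_h)$. The condition $z_i=c_h$ is expressed as above, with dice of earlier rounds in place of sender atoms.

Inductively, the model is $M_k$ with each used die showing its owner's position in that round and the unused dice arbitrary. This model is bisimilar to $M_k$. An agent whose own disjunct is true knows it. An agent whose own disjunct is false considers it possible that all are false, since the used dice of this round show less than $h$ and the others' unused dice may differ from $h$. This gives the induction step. At the end all dice are used and the model is a copy of $M_m$.
\end{proof}

\section{Quantifying over Conversations}\label{sec:quant}

Let $\lang_\Diamond$ and $\lang_{D\Diamond}$ extend $\lang_K$ and $\lang_D$ with an operator $\Diamond$, whose dual is $\Box$:
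\[M,s\models\Diamond\psi\quad\text{iff}\quad M^\sigma,(s,\alpha)\models\psi\text{ for some conversation $\sigma$ and some $(s,\alpha)\in M^\sigma$}.\]
These languages contain no sender atoms. The messages are arbitrary sets of states, in line with the non-linguistic reading of distributed knowledge in \cite{gk}. On finite models whose states have distinct valuations this is the same as using formulas, because every subset of every $M^\sigma$ is then defined by a Boolean formula with sender atoms.

Until Section~\ref{sec:undec} we assume $n\geq3$ and let $\G$ be any $Q^2$ family.

\subsection{Expressive power}

Call a $\sim_N$-class a \emph{block}. Agents cannot separate the states of a block, and this turns out to be their only constraint.

\begin{definition}
A \emph{block refinement} of $M$ is a model $M'$ with a map $f:M'\to M$ that preserves valuations, satisfies Forth, and maps each block onto a block.
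\end{definition}

\begin{lemma}\label{lem:ref}
(a) Every $M^\sigma$, with its projection, is a block refinement of $M$.

(b) Let $f:M'\to M$ be a block refinement with finitely many blocks, and let $s'\in M'$. Then there are a $\G$-anonymous conversation $\sigma$ and a state $(f(s'),\alpha)\in M^\sigma$ that is bisimilar to $s'$ with respect to all $\sim_i$ and $\sim_N$.
\end{lemma}
\begin{proof}
(a) The set of states at which an agent can send a given message is a union of blocks. By induction, $(s,\alpha)\in M^\sigma$ and $s\sim_N t$ imply $(t,\alpha)\in M^\sigma$.

(b) Let the events of $\A$ be the blocks $e$ of $M'$, with the induced relations. Then $\sim_N$ is the identity on $\A$. Expand $M$ with fresh atoms $p_{e,i}$, true exactly on the $\sim_i$-class containing $f(e)$, and put $\pre(e)=\bigwedge_iK_ip_{e,i}$. This is local, and holds exactly on $f(e)$.

Let $h:M'\to M\otimes\A$ send $u$ to $(f(u),e)$, where $e$ is the block of $u$. It is onto and satisfies Forth. It satisfies Back for each $\sim_i$ and for $\sim_N$, since any $(t,e')$ equals $h(v)$ for some $v\in e'$, and the relations between states of $M'$ depend only on their blocks.

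Theorem~\ref{thm:main} gives a $\G$-anonymous $\sigma$ and a $\G$-morphism $g:M^\sigma\to M\otimes\A$. Replace the formulas of $\sigma$ by their extensions and forget the fresh atoms. The map $g$ also satisfies Back for $\sim_N$. Indeed, if $g(s,\alpha)=(s,e)\sim_N(t,e')$, then $e'=e$, and $(t,\alpha)$ is a state by (a). By Forth its image is $\sim_N$-related to $(s,e)$, so it is $(t,e)$. The pairs $(w,u)$ with $g(w)=h(u)$ form the required bisimulation.
\end{proof}

Fix a finite set of atoms, and identify their valuations $\nu$ with conjunctions of literals. A \emph{pattern} $T$ is a finite tree with root $t_0$ in which each node $t$ carries a non-empty set $\Lambda(t)$ of valuations and each edge carries an agent. No node may have incoming and outgoing edges with the same agent.

The model $M_T$ has states $(t,\nu)$ with $\nu\in\Lambda(t)$ and valuation $\nu$. Two states are $\sim_i$-related iff all edges on the path between their nodes carry $i$. Its blocks correspond to the nodes. Define
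\[\chi_t=\bigwedge_{\nu\in\Lambda(t)}\hat D\nu\ \wedge\ D\bigvee_{\nu\in\Lambda(t)}\nu\ \wedge\bigwedge_{t'\text{ an $i$-child of }t}\hat K_i\chi_{t'},\]
and $\chi_{T,\nu}=\nu\wedge\chi_{t_0}$ for $\nu\in\Lambda(t_0)$. By induction on nodes, if such a formula holds at a state of a block refinement, then it holds at the image of that state.

Let $\psi\in\lang_D$ have modal depth $d$. Let $\xi_\psi$ be the disjunction of all $\chi_{T,\nu}$ such that $M_T,(t_0,\nu)\models\psi$, where $T$ ranges over the patterns on the atoms of $\psi$ with height at most $d$ and at most $|\psi|$ children per node. Up to isomorphism there are finitely many, so $\xi_\psi$ is computable.

\begin{lemma}\label{lem:tree}
Let $\psi\in\lang_D$.

(a) $\psi\to\xi_\psi$ is valid.

(b) If $T$ is a pattern on a set containing the atoms of $\psi$, and $M_T,(t_0,\nu)\models\psi$, then $\chi_{T,\nu}\to\Diamond\psi$ is valid, with a $\G$-anonymous conversation as witness.
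\end{lemma}
\begin{proof}
Write $\nu_u$ for the valuation of a state $u$ on the atoms concerned.

(a) Let $M,s\models\psi$. We build $T$ and assign a block $B(t)$ of $M$ to each node, with $\Lambda(t)=\{\nu_u:u\in B(t)\}$. The root gets the block of $s$. Let $t$ have depth less than $d$. For each subformula $K_i\theta$ of $\psi$ that is false on $B(t)$, where $i$ is not the agent on the edge into $t$, add an $i$-child. Assign to it the block of a $\sim_i$-related state falsifying $\theta$. Clearly $M,s\models\chi_{T,\nu_s}$.

We show that $M,u\models\theta$ iff $M_T,(t,\nu_u)\models\theta$, whenever $\theta$ is a subformula of $\psi$, $u\in B(t)$, and the depth of $t$ plus the modal depth of $\theta$ is at most $d$. Atoms, connectives and $D$ are immediate. For $K_i\theta$, let $t^*$ be the parent of $t$ if the edge into $t$ carries $i$, and let $t^*=t$ otherwise. The $\sim_i$-class of $(t,\nu_u)$ consists of the states at $t^*$ and at its $i$-children. These nodes lie at most one level below $t$, and their blocks lie in the $\sim_i$-class of $u$. So if $K_i\theta$ holds at $u$, the induction hypothesis makes it true at $(t,\nu_u)$. If it fails at $u$, it fails on $B(t^*)$, and an $i$-child of $t^*$ provides a counterexample. Hence $\chi_{T,\nu_s}$ is a disjunct of $\xi_\psi$.

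(b) Let $M,s\models\chi_{T,\nu}$. Going down from the block of $s$, choose blocks $B(t)$ on which $\chi_t$ holds, such that the blocks at the ends of an $i$-edge are $\sim_i$-related. Let $M'$ have the states $(t,u)$ with $u\in B(t)$, the valuation of $u$, and relations given by the tree as in $M_T$. The map $(t,u)\mapsto u$ makes it a block refinement of $M$ with finitely many blocks. The map $(t,u)\mapsto(t,\nu_u)$ is a bisimulation with $M_T$ for all $\sim_i$, for $\sim_N$ and for the atoms of $\psi$. So $M',(t_0,s)\models\psi$, and Lemma~\ref{lem:ref}(b) applies.
\end{proof}

\begin{theorem}\label{thm:logic}
Let $n\geq3$. The languages $\lang_\Diamond$, $\lang_{D\Diamond}$ and $\lang_D$ are equally expressive, by computable translations, and their satisfiability problems are decidable. No truth value changes if $\Diamond$ is restricted to $\G$-anonymous conversations, for any $Q^2$ family $\G$.
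\end{theorem}
\begin{proof}
For $\psi\in\lang_D$ the formula $\Diamond\psi\leftrightarrow\xi_\psi$ is valid. From left to right, $\xi_\psi$ holds after the conversation by Lemma~\ref{lem:tree}(a), and hence before it by Lemma~\ref{lem:ref}(a). The converse is Lemma~\ref{lem:tree}(b). The same argument applies to the restricted quantifier. Eliminating innermost quantifiers first, we translate $\lang_{D\Diamond}$ into $\lang_D$, with the same outcome for both readings. Satisfiability for $\lang_D$ is decidable \cite{fhmv}.

It remains to define $D$ from $\Diamond$. For Boolean $\beta$ and any agent $a$, we have $D\beta\leftrightarrow\Diamond K_a\beta$. From right to left use Lemma~\ref{lem:ref}(a). From left to right use Lemma~\ref{lem:ref}(b), with the current block as $M'$. For general $D\phi$, put $\phi$ in conjunctive normal form over atoms and modal formulas, and distribute $D$ over the conjunction. Each clause is $\beta\vee\mu$, where $\beta$ is Boolean and $\mu$ is a disjunction of modal formulas and their negations. As $\mu$ is constant on blocks, $D(\beta\vee\mu)$ is equivalent to $D\beta\vee\mu$. Conclude by induction on modal depth.
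\end{proof}

\subsection{Axiomatisation}

The logic of $\lang_D$ is completely axiomatised by S5 for each $K_i$ and for $D$, together with $K_i\phi\to D\phi$ \cite{fhmv}. Take these schemes and rules over $\lang_{D\Diamond}$, and add the following, whose side conditions are decidable.
\begin{center}
\begin{tabular}{ll}\hline
From $\phi\to\psi$, derive $\Diamond\phi\to\Diamond\psi$ & Monotonicity\\
$\Diamond\xi\to\xi$, for $\xi$ a disjunction of formulas $\chi_{T,\nu}$ & Preservation\\
$\chi_{T,\nu}\to\Diamond\psi$, for $T,\nu,\psi$ as in Lemma~\ref{lem:tree}(b) & Synthesis\\\hline
\end{tabular}
\end{center}

\begin{theorem}[Completeness]\label{thm:ax}
For $n\geq3$ this system derives exactly the validities of $\lang_{D\Diamond}$.
\end{theorem}
\begin{proof}
Soundness follows from Lemmas~\ref{lem:ref}(a) and~\ref{lem:tree}(b). For $\psi\in\lang_D$, the validity $\psi\to\xi_\psi$ is derivable in the base system. Monotonicity and Preservation yield $\Diamond\psi\to\xi_\psi$, and Synthesis yields the converse. Replacement of provable equivalents is available under every operator. So each formula is provably equivalent to one in $\lang_D$, where the base system is complete.
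\end{proof}

\subsection{Goals with common knowledge and safety}

In problems such as Russian Cards \cite{cards}, the goal is common knowledge of who knows what. For anonymous conversations, the existence of a solution is decidable although no bound on length is given.

\begin{theorem}\label{thm:goals}
Let $n\geq3$. Given a finite model $M$, a state $s$, and a formula $\psi$ of $\lang_K$ extended with common knowledge operators $C_G$ and $\safe$, it is decidable whether some conversation makes $\psi$ true at a state $(s,\alpha)$. If one does, then so does a $\G$-anonymous one, for any $Q^2$ family $\G$.
\end{theorem}
\begin{proof}
Let $\Sigma$ contain $\theta$ and all $K_i\theta$, for each subformula $\theta$ of $\psi$. Suppose that $\psi$ holds at $(s,\alpha)$ in $M^\sigma$, and let $f$ be the projection. Identify states that have the same image under $f$ and agree on $\Sigma$. Put $[u]\sim_i[v]$ iff $f(u)\sim_i f(v)$ and $u,v$ agree on the formulas of $\Sigma$ beginning with $K_i$. The quotient map satisfies Forth, and the quotient is a block refinement of $M$ with at most $|M|\,2^{|\Sigma|}$ states.

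The quotient preserves the subformulas of $\psi$, by induction. The case of $K_i$ is the usual one for filtrations. The image of the extension of $\safe\theta$ is safe, because each $K_i\safe\theta$ is in $\Sigma$. Conversely, the preimage of a safe set is safe, by Forth. The case of $C_G\theta$ is the same, with ``all agents in $G$'' in place of ``three agents''.

So it suffices to search the block refinements of this size for a $\psi$-state over $s$. By Lemma~\ref{lem:ref}(b), any that we find is reached by a $\G$-anonymous conversation.
\end{proof}

\subsection{Undecidable variants}\label{sec:undec}

Decidability needs both a third agent and sequences of announcements. As in \cite{fvd,avdf}, we use the quantifier to force a grid. Messages are still arbitrary sets, which makes the argument short.

\begin{theorem}\label{thm:undec}
Satisfiability is undecidable in each of the following cases:
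\begin{itemize}
\item[(a)] $\lang_\Diamond$ with $n=2$;
\item[(b)] $\lang_\Diamond$ with $n\geq2$, if $\Diamond$ ranges over single announcements;
\item[(c)] $\lang_\Diamond$ extended with $\safe$, with $n\geq4$, if $\Diamond$ ranges over single safe announcements.
\end{itemize}
\end{theorem}
\begin{proof}
We reduce from the undecidable problem of tiling $\mathbb N^2$ with a finite set of Wang tiles \cite{berger}, beginning with (a) and (b). Fix agents $a\neq b$ and directions $\hh=(1,0)$, $\vv=(0,1)$. We use atoms $p_z$ for \emph{colours} $z\in\mathbb Z_2^2$, an atom for each tile $\tau$, and atoms $\mathit{out}_\delta,\mathit{in}_\delta$ for each direction $\delta$. The \emph{label} $\lambda_{z,\tau}$ says that $z$ is the only colour and $\tau$ the only tile. Let $\mathit{col}=\bigvee_zp_z$ and
\[\langle\delta\rangle\phi=\hat K_a(\mathit{out}_\delta\wedge\hat K_b(\mathit{in}_\delta\wedge\phi)),\]
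with dual $[\delta]$. Let $\Phi=\mathit{col}\wedge K_b(\mathit{col}\to\Psi)$, where $\Psi$ is the conjunction, over all $z,\tau,\delta$, of:
\begin{enumerate}
\item $\bigvee_\lambda K_a\lambda\ \wedge\ \langle\delta\rangle\top$;
\item $\lambda_{z,\tau}\to[\delta]\bigvee\{K_a\lambda_{z+\delta,\tau'}:\tau'\text{ may follow }\tau\text{ in direction }\delta\}$;
\item $\Box(\langle\delta\rangle p_z\to\hat K_bp_z)$;
\item $\Box\bigl(\langle\hh\rangle\langle\vv\rangle\top\to[\vv](\hat K_a\mathit{out}_\hh\to\langle\hh\rangle\top)\bigr)$.
\end{enumerate}
Call $\sim_a$-classes \emph{points}. A point $y$ is a \emph{$\delta$-successor} of $x$ if an $\mathit{out}_\delta$-state of $x$ is $\sim_b$-related to an $\mathit{in}_\delta$-state of $y$.

\emph{From a model to a tiling.} Let $M,s\models\Phi$. Call a point \emph{good} if it contains a coloured state $u\sim_b s$. The point of $s$ is good. If $Y$ is a union of points, $a$ can announce it at any state in $Y$. The states with sender $a$ form a copy of $M|Y$, and the whole update projects into $M|Y$ with Forth. So formulas built from atoms, $\top$, $\wedge$ and the $\hat K_i$ have the same truth value on this copy as in $M|Y$.

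Let $x$ be good, with colour $z$, and let $y$ be a $\delta$-successor. By (2), $y$ has colour $z+\delta$. Applying (3) with $Y=x\cup y$ gives a state of that colour in $Y$ that is $\sim_b$-related to $s$. It lies in $y$, so $y$ is good.

Next let $y$ be an $\hh$-successor of a good point $x$, and let $x',y'$ be $\vv$-successors of $x,y$ respectively. By (1), $x'$ has an $\mathit{out}_\hh$-state. Applying (4) with $Y=x\cup y\cup x'\cup y'$ shows that $x'$ has an $\hh$-successor in $Y$. By its colour, this is $y'$. Now choose a row of $\hh$-successors from the point of $s$, and a column of $\vv$-successors above each of its members. By induction each row is a chain of $\hh$-successors, so by (2) the labels form a tiling.

\emph{From a tiling to a model.} For each $x\in\mathbb N^2$ take a point with five states, labelled by the parity and the tile of $x$: a \emph{hub}, and one state for each of the atoms $\mathit{out}_\delta,\mathit{in}_\delta$. The hubs form one $\sim_b$-class. The $\mathit{out}_\delta$-state of $x$ and the $\mathit{in}_\delta$-state of $x+\delta$ form another, and the remaining $\sim_b$-classes are singletons. All other agents have the universal relation. Then (1) and (2) hold at the hubs.

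Up to bisimulation for $a$ and $b$, every update is a restriction to a set $Y_a\cap Y_b$, where $Y_i$ is a union of $\sim_i$-classes. In case (a), states with different sender sequences are unrelated, and the claim follows by induction on length. In case (b), announcing the set of all states gives a bisimilar model. Any other set can be announced only by $a$ or $b$, and then $\sim_a$ and $\sim_b$ preserve the sender.

Consider such a restriction at the hub of $x$. If a state of $x+\delta$ survives, then so does its hub, which gives (3). If a state of $x+\hh+\vv$ and the $\mathit{out}_\hh$-state of $x+\vv$ survive, then so does the $\mathit{in}_\hh$-state of $x+\hh+\vv$, which gives (4). Hence $\Phi$ holds at the hubs.

\emph{Case (c).} Choose three agents forming a set $B$ with $a\in B$ and $b\notin B$. Points are now the connected components of $\bigcup_{i\in B}\sim_i$, so unions of points are safe. Put $\iota=\bigwedge_{i\notin B}\hat K_i\safe\neg\mathit{col}$, and call a point \emph{proper} if it satisfies $\lambda\wedge\iota$ throughout, for some label $\lambda$. In $\Phi$, replace $K_a\phi$ and $\hat K_a\phi$ by
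\[K^*\phi=\bigvee_\lambda\safe(\lambda\wedge\iota\wedge\phi)\qquad\text{and}\qquad K^*\top\wedge\neg K^*\neg\phi.\]
No agent outside $B$ knows $\lambda$ where $\iota$ holds. So the safe subsets of $\lambda\wedge\iota$ are unions of points. Consequently, in any model the two operators quantify universally and existentially over the current point if it is proper, and are false otherwise. By Proposition~\ref{prop:safe}, the safe announcement of a safe set is bisimilar to the restriction to that set.

To obtain a tiling, argue as before, announcing the safe set $Y\cup\safe\neg\mathit{col}$ in place of $Y$. The points of $Y$ are proper by (1) and (2), and remain so in the restriction. The added states are colourless, so they cannot be the witnesses in (3) or (4).

To obtain a model, give all agents in $B$ the relation $\sim_a$. Add one further point, with one state in each $\sim_b$-class and no true atoms. All grid points are then proper. Every safe set is a union of points, because any set other than the whole model can be known only by agents in $B\cup\{b\}$. The verification of (3) and (4) is as before. For (4), note that the premise replacing $\hat K_a\mathit{out}_\hh$ ensures that $x+\vv$ is still proper.
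\end{proof}

\section{Discussion}\label{sec:discussion}

A single unsigned announcement is a very restricted action, and safe announcements only ever restrict the model. With three agents, however, a sequence of unsigned announcements can perform every finite local action while all senders stay hidden. This also explains the decidability result. Forcing a grid depends on the agents being unable to treat two routes to the same state differently. Once they can communicate privately, they can unravel the model into a tree.

Our guarantee has a definite scope. It hides the sender of each message separately, and does not exclude correlations between the senders of different messages. It does not hide what the simulated action itself discloses: if that action reveals that $a$ knows $p$, then so does the conversation. It also says nothing about probabilities, or about agents who lie. A probabilistic version would need a quantitative form of the Mixing lemma.

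Three logical questions remain. The first is whether the logic stays decidable over all models when $\Diamond$ ranges over formula conversations only. Theorem~\ref{thm:main} identifies the updates concerned, but the proof of Lemma~\ref{lem:ref} names equivalence classes that need not be definable. The second is the exact complexity of the decidable logic, since our translation is costly when quantifiers are nested. The third is to describe the updates that conversations can produce with neither sender atoms nor dice.

\end{document}
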